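# Learning Linear Dynamics from Bilinear Observations Is Exponentially Harder without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear system is observed bilinearly, the input decides which direction of the state is measured. We ask how much identification gains from choosing this direction by feedback, and show that the gain can be exponential. We consider strictly stable $n$-dimensional systems with $B=C=I$, $\|A\|\le 4$ and standard Gaussian noise. With linear observations, these systems can be learned from polynomially many white-noise inputs. With bilinear observations, the best open-loop experiment needs $e^{\Theta(n)}$ samples to estimate $A$ to constant accuracy, whereas an explicit feedback experiment needs polynomially many. Occasional redesign is not enough: from a stationary start, a polynomially long experiment must be redesigned $\tilde\Omega(n^{1/3})$ times. The feedback guarantee holds for general partially observed systems with finite-variance noise.

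## 1 Introduction

In recommendation, sensing and circuit measurement, one signal often both moves a hidden state and selects what is seen of it. Sattar, Jedra and Dean [1] model this with linear transitions and the scalar output $y_t=u_t^\top Cx_t+z_t$. They estimate the Markov parameters by least squares, using fixed or i.i.d. inputs. The tutorial [2] surveys the subsequent theory, and [3] treats a related unactuated model.

The error in [1] grows with the process noise accumulated in the state. This can be exponentially large in the dimension even when $A$ is nilpotent and has bounded norm. With linear observations such a dependence is avoidable. One records the vector outputs and afterwards subtracts from each its prediction from earlier ones [4]. Bakshi, Liu, Moitra and Yau [5] use this idea to learn every non-explosive system with well-conditioned observability and controllability matrices, from polynomially many i.i.d. inputs.

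With bilinear observations the same cancellation has to be built into the input. For example, if $B=C=I$, then playing $u_t=A^\top v$ and $u_{t+1}=v$ removes $x_t$ from $y_{t+1}-y_t$. This input depends on the matrix that we want to learn, which raises our question:

> Can the inputs be chosen in advance, or must the experiment learn how to measure while it runs?

Active input design for linear observations is studied in [6, 7], where the gain comes from exciting the informative modes. For bilinear observations, [8] compares open-loop and feedback *control* of a known system. The closest lower bounds are those of Tsiamis and Pappas [9] and of [5]. We borrow the use of long chains from [9]. In those works, however, hardness comes from poor excitation or poor observability. Our systems are fully actuated and excited, have $C=I$, and are hard only when feedback is restricted. We know of no earlier exponential separation of this kind for the model of [1].

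**Contributions:**

- **Open-loop experiments are exponentially slow.** No input sequence chosen in advance, deterministic or random, allows any estimator to learn $A$ from $e^{cn}$ samples (Theorem 3.1).
- **Many rounds of feedback are needed.** From a stationary start, an experiment with $r$ batches needs $\exp(cn/r^3)$ samples, up to a polynomial factor (Theorem 3.2).
- **Feedback experiments are polynomial.** For systems with a well-conditioned observability matrix, an explicit design has error depending only polylogarithmically on the size of the state (Theorem 3.3).

Section 4 combines these results into the separation. Section 5 contains the main proofs, and Appendix A proves the supporting results.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $c>0$ is a sufficiently small absolute constant. Total variation distance is denoted by TV.

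## 2 Problem Formulation

We observe one trajectory of

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+z_t,\qquad 0\le t<T, \tag{2.1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^p$. The variables $x_0,w_t,z_t$ are independent and centered, with covariances $\Sigma_0,\Sigma_w,\sigma_z^2$.

A *design* chooses $u_t$ from $y_0,\dots,y_{t-1}$ and an independent random seed, subject to $\|u_t\|\le\beta$, where $\beta\ge1$. It has *$r$ batches* if time splits into $r$ intervals, with the length and the inputs of each fixed at its start. It is *open-loop* if $r=1$. An estimator is any function of the seed and the outputs.

The lower bounds concern the class

$$\mathcal C_n:\qquad B=C=I_n,\quad w_t\sim N(0,I_n),\quad z_t\sim N(0,1),\quad A\text{ nilpotent},\quad \|A\|\le4 .$$

Only $A$ is unknown. Such a system starts *at rest* if $x_0=0$, as in [1]. It starts *in steady state* if $x_0=\sum_{j=0}^{n-1}A^jw_{-1-j}$.

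### 2.1 A Feedback Design

Fix $s,L\ge1$, and put $d=p(s+L)$ and $D=d+1$. The target is the matrix $G\in\mathbb R^{pL\times p}$ that stacks the Markov parameters $CB,\dots,CA^{L-1}B$.

Cut time into blocks of $s+1+L$ steps. In each block, play $s$ inputs stacked in $a^-$, then a pulse $b$, then $L$ inputs stacked in $a^+$. Write $a=(a^-,a^+)\in\mathbb R^d$. Let $Y$ be the sum of the outputs in the block, omitting the output at the pulse. Then

$$Y=(a^+)^\top Gb+a^\top\xi+a^\top\mathcal Ta+\bar z . \tag{2.2}$$

Here $\mathcal T$ is a submatrix of the block Toeplitz matrix of Markov parameters, and $\bar z$ is a sum of $s+L$ measurement noises. The vector $\xi$ stacks the values that $Cx_t$ would take if the inputs of this block were zero.

Thus $\xi$ equals $\mathcal Ox$ plus the response to the block's process noise, where $x$ is the state at the start of the block. The matrix $\mathcal O$ stacks $\mathcal O_-=(CA^j)_{0\le j<s}$ and $\mathcal O_+=(CA^j)_{s<j\le s+L}$.

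The design has parameters $\sigma>0$ and $\Lambda\in\mathbb N$. Set

$$\tau^2=400D\Lambda\sigma^2,\qquad \eta=\frac1{100D\Lambda^2},\qquad N=10^4D^3\Lambda^3,\qquad \phi(x)=\log\frac{1+x^2}{1+e^{-\Lambda}x^2}.$$

Group the blocks into epochs of $N$ blocks, and reset $V=I_d$ at the start of each epoch. In each block:

1. Draw $(g,g_0)\in\mathbb R^d\times\mathbb R$ and $b\in\mathbb R^p$ independently and uniformly from the unit spheres of $\mathbb R^D$ and $\mathbb R^p$.
2. Play $a=V^{-1/2}g$ and $b$, and record $Y$.
3. Update
$$V\leftarrow V+\eta\,\phi(Y/\tau)\big[V^{1/2}gg^\top V^{1/2}-g_0^2(V-I)\big]. \tag{2.3}$$

Since $0\le\phi\le\Lambda$, the update preserves $V\succeq I$. All inputs therefore have norm at most one. Using the blocks of all completed epochs, output

$$\hat G\in\arg\min_H\ \mathcal L(H),\qquad \mathcal L(H)=\sum_i\operatorname{Hub}\big(Y_i-(a_i^+)^\top Hb_i\big), \tag{2.4}$$

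where Hub is Huber's convex loss. It equals $x^2/2$ for $|x|\le24\tau$ and has slope $\pm24\tau$ outside this interval.

The update (2.3) is a form of covariance matrix adaptation [10]. Smoothing a logarithm to handle values of very different magnitudes is an idea of Lee and Valiant [11].

## 3 Main Results on the Value of Feedback

### 3.1 Lower Bounds under Limited Feedback

**Theorem 3.1 (Open-loop designs).** Let $n$ be sufficiently large, let $\beta T\le e^{cn}$, and let the system start at rest. For every open-loop design and every estimator $\hat A$, some system in $\mathcal C_n$ satisfies
$$\mathbb P\big(\|\hat A-A\|\le1/8\big)\le e^{-cn}.$$

The amplitude $\beta$ may be exponentially large, so Gaussian inputs are covered by truncation. Since $A=CAB$ in this class, the theorem is also a lower bound for learning Markov parameters.

**Theorem 3.2 (Batched designs).** Let the system start in steady state. Suppose that an $r$-batch design and an estimator achieve $\mathbb P(\|\hat A-A\|<1/2)\ge3/4$ for every system in $\mathcal C_n$. Then
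$$\beta T\ge c\,n^{-2}\exp(cn/r^3).$$

### 3.2 Upper Bound under Full Feedback

Now consider any system (2.1). Let $\Gamma$ be a matrix such that
$$\Gamma\succeq A^t\Sigma_0(A^t)^\top+\sum_{j<t}A^j(BB^\top+\Sigma_w)(A^j)^\top\quad\text{for all }t\le T.$$

**Theorem 3.3 (Feedback design).** Fix $\delta\in(0,1)$, and run the design of Section 2.1 with
$$\sigma\ge\sqrt{s+L}\,\sigma_z+\sum_{j<s+L}\big(2\|CA^jB\|+\|CA^j\Sigma_w^{1/2}\|\big),\qquad e^\Lambda\ge T\Big(2+\frac{\operatorname{tr}(\mathcal O\Gamma\mathcal O^\top)}{\delta\sigma^2}\Big).$$
Define
$$\kappa^2=1+\min_K\Big\{\|K\|^2+\frac{\|(\mathcal O_+-K\mathcal O_-)\Gamma^{1/2}\|^2}{\delta\sigma^2}\Big\}.$$
If $T\gtrsim\kappa^4d^6\Lambda^5\log(d/\delta)$, then with probability at least $1-\delta$,
$$\|\hat G-G\|_F\lesssim\sigma\kappa^2\sqrt{\frac{d^7\Lambda^5\log(d/\delta)}{T}}.$$

The design does not need to know $K$ or $\kappa$, and $\sigma$ involves only the powers of $A$ within one block. If $\mathcal O_-$ has full column rank, then $\kappa^2\le1+\|\mathcal O_+\mathcal O_-^\dagger\|^2$. In that case the size of the state enters only through the logarithm $\Lambda$. We have not optimized the exponents, and when $\Gamma$ is moderate the bound in [1] has better dimension dependence.

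## 4 Learning the State Matrix

**Corollary 4.1 (Exponential separation).** Let $\beta=1$, and use either initial condition. Consider the smallest $T$ for which $\mathbb P(\|\hat A-A\|\le1/8)\ge3/4$ can be achieved on all of $\mathcal C_n$.

- For open-loop designs, it is $e^{\Theta(n)}$.
- For feedback designs, it is $O(n^{12}\log n)$.

From steady state, any design that achieves this with polynomial $T$ has $\Omega((n/\log n)^{1/3})$ batches.

*Proof.* The lower bounds follow from Theorems 3.1 and 3.2.

For the open-loop upper bound, take $u_t$ i.i.d. uniform on the unit sphere. For $t\ge2$, the matrix $n^2y_tu_tu_{t-2}^\top$ has mean $A$ and second moment $e^{O(n)}$. Since $A^n=0$, these matrices are independent at times $n+1$ apart. Averaging $e^{O(n)}$ of them suffices by Chebyshev's inequality.

For feedback, apply Theorem 3.3 with $s=1$, $L=2$ and $\delta=1/4$. Then $d=3n$, $\mathcal O_-=I$, and the second block of $G$ is $A$. We may take $\sigma,\kappa=O(1)$. Also $\|\Gamma\|\le e^{O(n)}$, so $\Lambda=O(n+\log T)$ suffices. ∎

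If the vector $x_t$ were observed in standard Gaussian noise instead, then $\mathcal C_n$ would satisfy the assumptions of [5] with constant condition numbers. Polynomially many open-loop inputs would then suffice. The separation is therefore caused by the bilinear observation.

## 5 Proofs of Main Results

### 5.1 Lower Bounds

We hide a few chains that amplify the noise exponentially. The main task is to show that no input chosen without knowledge of these chains can cancel their noise, however its directions are correlated over time. The following estimate does this locally.

**Lemma 5.1 (Stacked Toeplitz matrices).** Let $v_1,\dots,v_\ell$ be arbitrary unit vectors in a Euclidean space, and let $k\ge1$ be an integer. Let $q_{j,m}$, for $j\le8k$ and $m\le\ell$, be independent standard Gaussian vectors in that space. Define $S:\mathbb R^\ell\to\mathbb R^{8k\ell}$ by
$$(S\alpha)_{j,i}=\sum_{m=1}^{i}\alpha_{i-m+1}\langle v_{i-m+1},q_{j,m}\rangle .$$
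Then $\mathbb P(\sigma_{\min}(S)<e^{-\ell/k})\le2e^{-\ell/2}$.

Let $\mathcal U\subseteq\mathbb R^n$ have dimension at least $0.99n$, and suppose $8k\ell\le n/100$. A *$(k,\ell)$-cascade in $\mathcal U$* is a matrix $Q$ whose columns $q_{j,m}$ are drawn in $\mathcal U$ as in Lemma 5.1. Define $A_Q$ by
$$A_Qq_{j,m}=2q_{j,m-1}\quad(\text{with }q_{j,0}=0),\qquad A_Q=0\ \text{ on }\operatorname{range}(Q)^\perp .$$

Call $Q$ *tame* if its singular values lie in $[\frac34\sqrt n,\frac54\sqrt n]$. An $n_1\times n_2$ standard Gaussian matrix has all singular values within $\sqrt{n_2}+t$ of $\sqrt{n_1}$ with probability at least $1-2e^{-t^2/2}$ [12, Corollary 5.35]. So $Q$ is tame with probability at least $1-2e^{-n/200}$. In that case
$$\|Q\|^2\le2n,\qquad \|A_Q^j\|\le\tfrac53\,2^j,\qquad A_Q^\ell=0 .$$

Let $P_Q$ be the projector onto $\operatorname{range}(Q)$. Let $\tilde x_{t+1}=A_Q\tilde x_t+P_Qw_t$, started at rest or in steady state. For a fixed input sequence $u$, let $\Sigma_Q(u)$ be the covariance matrix of $(u_t^\top\tilde x_t)_{t<T}$ given $Q$.

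**Proposition 5.2 (Masking).** Fix $u$, and let $P$ be the projector onto $\mathcal U$. Suppose that $k\ge4$ and $2^{\ell/2}\ge n$. Outside an event of probability at most $2Te^{-\ell/2}$, a tame cascade satisfies
$$f^\top\Sigma_Q(u)f\ \ge\ \frac{4^\ell e^{-2\ell/k}}{32n}\,\max_t f_t^2\|Pu_t\|^2 . \tag{5.1}$$
This holds for all $f\in\mathbb R^T$ in steady state. From rest, it holds for all $f$ that vanish at times $t<2\ell$.

For batched designs we also need a standard change-of-measure bound.

**Lemma 5.3 (Gaussian shifts under feedback).** Suppose that $y=\mu(u)+\Phi(u)\gamma$ under $\mathbb P$ and $y=\mu'(u)+\Phi(u)\gamma$ under $\mathbb P'$, where $\gamma$ is a standard Gaussian vector. Assume that row $t$ of $\mu,\mu',\Phi$ depends only on $u_0,\dots,u_t$, and that $\Sigma=\Phi\Phi^\top\succ0$. Put
$$\mathcal J(u)=\sup_{f\neq0}\frac{(f^\top(\mu'-\mu))^2}{f^\top\Sigma f}.$$
For every design and every $\varepsilon>0$, the two laws of the seed and outputs satisfy $\mathrm{TV}\le\mathbb P(\mathcal J(u)>\varepsilon^2)+2\varepsilon$.

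#### 5.1.1 Proof of Theorem 3.1

**Step 1) A prior.** Let $Q$ be a $(4,\ell)$-cascade in $\mathbb R^n$ with $\ell=\lfloor n/3200\rfloor$. Put $P'=I-P_Q$ and $\omega=q_{1,1}/\|q_{1,1}\|$. Draw $\theta\sim N(0,P'/(16n))$, and set
$$A=A_Q+\omega\theta^\top .$$
The range of $A$ lies in $\operatorname{range}(Q)$, where $A$ agrees with $A_Q$. Hence $A$ is nilpotent. If $Q$ is tame and $\|\theta\|\le1/2$, then $\|A\|\le4$. So for large $n$ the system lies in $\mathcal C_n$ with probability at least $1/2$. It suffices to bound the success probability under this prior by $e^{-\Omega(n)}$.

**Step 2) Reduction to a linear model.** Reveal $Q$ and all the vectors $P'w_t$ to the estimator. Since $P'A=0$, this also reveals $P'x_t=P'(u_{t-1}+w_{t-1})$ for $t\geq1$.

Let $x_t^0$ be the state under $A_Q$ with the same inputs and noise. Since $A_Q\omega=0$, induction gives $x_t=x_t^0+\omega\,\theta^\top P'x_{t-1}$, with $x_{-1}=0$. Given the seed and the revealed variables, we thus have
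$$y=\mu+X\theta+N(0,\Sigma),\qquad \Sigma=I+\Sigma_Q(u).$$
Here $\mu$ is known, and row $t$ of $X$ is $\langle u_t,\omega\rangle(P'x_{t-1})^\top$. The conditioning does not change the law of $\theta$ given $Q$.

**Step 3) Late outputs carry little information.** With probability $1-e^{-\Omega(n)}$, the cascade is tame, (5.1) holds, and $\|P'w_t\|\le2\sqrt n$ for all $t<T$. On this event $\|P'x_t\|\le3\beta\sqrt n$. For $f$ supported on $t\ge2\ell$,
$$\|X^\top f\|^2\le9n(\beta T)^2\max_tf_t^2\|u_t\|^2\le288n^2(\beta T)^24^{-\ell}e^{\ell/2}\,f^\top\Sigma f\le f^\top\Sigma f,$$
provided $c$ is small and $n$ is large. So the Fisher information matrix for $\theta$ in the outputs at times $t\ge2\ell$ has norm at most one. By the chain rule, the other $2\ell$ outputs add a matrix of rank at most $2\ell$.

**Step 4) The posterior stays wide.** The posterior of $\theta$ is Gaussian on a space of dimension at least $0.99n$. Its precision is $16nI$ plus the Fisher information. At least $0.98n$ eigenvalues of its covariance are therefore at least $1/(17n)$.

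The estimate $\hat\theta=P'(\hat A-A_Q)^\top\omega$ satisfies $\|\hat\theta-\theta\|\le\|\hat A-A\|$. Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean [13]. The posterior probability of success is thus at most
$$\mathbb P\big(\chi^2_{\lceil0.98n\rceil}\le17n/64\big)=e^{-\Omega(n)} .\qquad∎$$

#### 5.1.2 Proof of Theorem 3.2

We nest cascades so that each batch can uncover only one of them. This way of forcing many rounds goes back to Nemirovski's bound for parallel optimization [14].

**Step 1) Nested cascades.** Put
$$k=4r,\qquad \Delta=\lfloor n/(3200r^3)\rfloor,\qquad \ell_i=(r+1-i)\Delta .$$
We may assume that $n$ is large and $2^{\Delta/2}\ge n$. Otherwise the claimed bound is at most one when $c$ is small.

Let $\mathcal U_0=\mathbb R^n$. For $i=1,\dots,r$, draw a $(k,\ell_i)$-cascade $Q_i$ in $\mathcal U_{i-1}$, and put $\mathcal U_i=\mathcal U_{i-1}\cap\operatorname{range}(Q_i)^\perp$. Let $P_i$ be the projector onto $\mathcal U_i$. The cascades use at most $32r^3\Delta\le n/100$ dimensions in total.

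Choose orthonormal $\omega,\omega'\in\mathcal U_r$ as measurable functions of the cascades, and define
$$A^{(i)}=A_{Q_1}+\dots+A_{Q_i}\quad(0\le i\le r),\qquad A^{(r+1)}=A^{(r)}+\omega\omega'^\top .$$
The summands act on mutually orthogonal subspaces. If all cascades are tame, all these systems lie in $\mathcal C_n$.

Consider designs that run $i$ batches and then play zero until time $T$. Let $\epsilon_i$ be the supremum, over these designs and over $i'>i$, of the TV distance between the laws of $(Q_1,\dots,Q_r,\text{seed},y)$ under $A^{(i)}$ and $A^{(i')}$. Zero inputs give $y_t=z_t$, so $\epsilon_0=0$.

**Step 2) Cascade $i$ masks the later ones.** Fix such a design, with $1\le i<i'$, and put $R=A^{(i')}-A^{(i)}$. Condition on all cascades and all $P_iw_t$. Lemma 5.3 applies, with $\Sigma(u)\succeq I+\Sigma_{Q_i}(u)$ and
$$\mu'_t-\mu_t=\Big\langle P_iu_t,\ \sum_{j\ge1}R^jP_i(u_{t-1-j}+w_{t-1-j})\Big\rangle ,$$
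where inputs at negative times are zero.

Suppose that all cascades are tame, that $\|w_t\|\le2\sqrt n$ for $-n\le t<T$, and that (5.1) holds for $Q_i$ and the realized inputs. Then $\sum_{j\ge1}\|R^j\|\le2^{\ell_i-\Delta+1}$, so
$$|f^\top(\mu'-\mu)|\le6\sqrt n\,\beta T\,2^{\ell_i-\Delta}\max_t|f_t|\,\|P_{i-1}u_t\| .$$
Since $\ell_i/k\le\Delta/4$, inequality (5.1) gives
$$\sqrt{\mathcal J(u)}\le\varepsilon:=34n\beta Te^{-0.4\Delta}.$$

**Step 3) The inputs barely depend on cascade $i$.** Let $\mathcal B$ be the event that $Q_i$ is tame and (5.1) fails for it. All inputs are determined by the seed and the outputs of the first $i-1$ batches. So the probabilities of $\mathcal B$ under $A^{(i)}$ and $A^{(i-1)}$ differ by at most $\epsilon_{i-1}$.

Under $A^{(i-1)}$, the inputs are independent of $Q_i$ given $Q_1,\dots,Q_{i-1}$. Proposition 5.2 then bounds the probability of $\mathcal B$ by $2Te^{-\Delta/2}$. Averaging Lemma 5.3 over the conditioning in Step 2 yields
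$$\epsilon_i\le\epsilon_{i-1}+2\varepsilon+2Te^{-\Delta/2}+2re^{-n/200}+(T+n)e^{-n/2}.$$
Since $r\le n$, we obtain $\epsilon_r\lesssim n^2\beta Te^{-0.4\Delta}$.

**Step 4) Testing.** We have $\|A^{(r+1)}-A^{(r)}\|=1$, and all cascades are tame with probability at least $5/6$. The event $\|\hat A-A^{(r)}\|<1/2$ thus has probability at least $5/8$ under $A^{(r)}$ and at most $3/8$ under $A^{(r+1)}$. Hence $\epsilon_r\ge1/4$, which proves the theorem. ∎

### 5.2 Upper Bound

The next proposition says that (2.3) suppresses the hidden vectors $\xi_i$ while $V$ stays small in the directions they avoid. The $\xi_i$ may be dependent and nonstationary. We state it in units where $\tau=1$.

**Proposition 5.4 (Adapting the probe).** Let $(\mathcal H_i)$ be a filtration, with $V_i$ and $\xi_i$ both $\mathcal H_i$-measurable. Starting from $V_1=I$, perform $N$ updates (2.3) with $\tau=1$ and $Y_i=g_i^\top V_i^{-1/2}\xi_i+h_i$. Assume that, given $\mathcal H_i$:

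- $(g_i,g_{0,i})$ is uniform on the unit sphere;
- $(g_i,g_{0,i},h_i)$ has the same law as $(-g_i,g_{0,i},h_i)$;
- $\mathbb E[h_i^2\mid\mathcal H_i,g_i,g_{0,i}]\le1/(400D\Lambda)$.

Put $\bar\Sigma=\frac1N\sum_i\mathbb E\,\xi_i\xi_i^\top$, and suppose $N(1+\operatorname{tr}\bar\Sigma)\le e^\Lambda$. Then

**(a)** $\mathbb EV_i\preceq300D\Lambda^2(I+\bar\Sigma)$ for all $i\le N+1$;

**(b)** $\frac1N\sum_{i\le N}\mathbb P(\xi_i^\top V_i^{-1}\xi_i>8D)\le1/20$.

We also use two martingale inequalities.

- **Matrix Chernoff** [15, Theorem 3.1]. For adapted $q\times q$ matrices $0\preceq U_j\preceq I$, the probability that both $\lambda_{\min}(\sum U_j)\le\mu/2$ and $\lambda_{\min}(\sum\mathbb E_{j-1}U_j)\ge\mu$ is at most $qe^{-\mu/8}$.
- **Vector Azuma** [16, Theorem 3.5]. A sum of $M$ Hilbert-space martingale differences, each of norm at most one, has norm at least $x$ with probability at most $2e^{-x^2/(2M)}$.

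#### 5.2.1 Proof of Theorem 3.3

Let $J$ be the number of completed epochs, and put $M=NJ$. The condition on $T$ ensures that $J\ge1$, so $N\le T$. Let $K$ attain the minimum defining $\kappa$, and put $\mathcal K=[-K\ \ I]$. Then $\|\mathcal K\|^2=1+\|K\|^2$ and $\mathcal K\mathcal O=\mathcal O_+-K\mathcal O_-$.

**Step 1) Most epochs are regular.** Given $x_0$, all the noise and all earlier random draws, the input of a block has mean zero and covariance at most $I$. So the block inputs are uncorrelated with each other, with $x_0$ and with the noise. It follows that $\mathbb E\,x_tx_t^\top\preceq\Gamma$.

Let $\mathcal F_j$ be the full history, including states, at the start of epoch $j$. Let $\bar X_j$ be the average of $\mathbb E[x_tx_t^\top\mid\mathcal F_j]$ over the starting times of its blocks. Call the epoch *regular* if
$$\operatorname{tr}(H\bar X_jH^\top)\le400\operatorname{tr}(H\Gamma H^\top)/\delta\qquad\text{for }H=\mathcal O\text{ and }H=\mathcal K\mathcal O .$$
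This event is $\mathcal F_j$-measurable. By Markov's inequality it fails with probability at most $\delta/200$. A second application shows that at least $J/2$ epochs are regular, except with probability $\delta/100$.

**Step 2) Applying Proposition 5.4.** Fix a regular epoch and condition on $\mathcal F_j$. Let $\mathcal H_i$ be generated by the history before block $i$ and the process noise within that block. Apply the proposition to $\xi_i/\tau$, with
$$\tau h_i=(a_i^+)^\top Gb_i+a_i^\top\mathcal Ta_i+\bar z_i .$$
This quantity is unchanged by $(g_i,b_i)\mapsto(-g_i,-b_i)$. Its conditional second moment is at most $\sigma^2$, because $\|G\|$ and $\|\mathcal T\|$ are both at most $\sum_{m<s+L}\|CA^mB\|$.

Similarly, the response to a block's own process noise has covariance at most $\sigma^2I$. Therefore
$$\bar\Sigma\preceq\frac{\mathcal O\bar X_j\mathcal O^\top/\sigma^2+I}{400D}.$$
Regularity now gives $N(1+\operatorname{tr}\bar\Sigma)\le e^\Lambda$ and $\|\mathcal K\bar\Sigma\mathcal K^\top\|\le\kappa^2$.

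Fix a unit vector $f\in\mathbb R^{pL}$, and put $\tilde f=(0,f)\in\mathbb R^d$. Since $\langle\tilde f,\mathcal K^\top f\rangle=1$, Cauchy–Schwarz gives
$$(\tilde f^\top V_i^{-1}\tilde f)\,(f^\top\mathcal KV_i\mathcal K^\top f)\ge1 .$$
By part (a), the second factor has mean at most $600D\Lambda^2\kappa^2$. It therefore exceeds $\nu:=2400D\Lambda^2\kappa^2$ with probability at most $1/4$. Together with part (b), this shows that in expectation at least $N/2$ blocks satisfy
$$\xi_i^\top V_i^{-1}\xi_i\le8D\tau^2\qquad\text{and}\qquad\tilde f^\top V_i^{-1}\tilde f\ge1/\nu . \tag{5.2}$$

**Step 3) Persistence of excitation.** Put $\varepsilon_i=Y_i-(a_i^+)^\top Gb_i$. The event (5.2) is $\mathcal H_i$-measurable. On it, $\mathbb E[\varepsilon_i^2\mid\mathcal H_i]\le8\tau^2+\sigma^2\le9\tau^2$, so $|\varepsilon_i|>12\tau$ with conditional probability at most $1/16$.

For a unit vector $v$, we have $\mathbb E(v^\top g)^2=1/D$ and $\mathbb E(v^\top g)^4\le3/D^2$. By Cauchy–Schwarz, on the event (5.2),
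$$\mathbb E\big[\mathbf 1\{|\varepsilon_i|\le12\tau\}(f^\top a_i^+)^2\mid\mathcal H_i\big]\ge\frac{1-\sqrt{3/16}}{D\nu}\ge\frac1{2D\nu}.$$

Define
$$Z_i=\mathbf 1\{|\varepsilon_i|\le12\tau\}(b_i\otimes a_i^+)(b_i\otimes a_i^+)^\top,\qquad \lambda=\frac1{4Dp\nu}.$$
The pulse $b_i$ is independent of $(\mathcal H_i,a_i,\varepsilon_i)$ and has covariance $I/p$. Since $f$ was arbitrary, the average $U_j$ of the $Z_i$ over a regular epoch satisfies $\mathbb E[U_j\mid\mathcal F_j]\succeq\lambda I$. Matrix Chernoff and Step 1 give
$$\sum_{i\le M}Z_i\succeq\frac{\lambda M}4I, \tag{5.3}$$
except with probability $\delta/100+p^2Le^{-\lambda J/16}$.

**Step 4) The estimator.** The terms of
$$\nabla\mathcal L(G)=-\sum_i\operatorname{Hub}'(\varepsilon_i)\,a_i^+b_i^\top$$
are martingale differences, because $b_i$ is centered and independent of the other factors and of the past. Each has Frobenius norm at most $24\tau$. With $\Omega=\sqrt{2M\log(8/\delta)}$, we get $\|\nabla\mathcal L(G)\|_F\le24\tau\Omega$ except with probability $\delta/4$.

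If $\|\Theta\|_F\le12\tau$, the terms of $\mathcal L$ with $|\varepsilon_i|\le12\tau$ are quadratic between $G$ and $G+\Theta$. The other terms are convex. By (5.3),
$$\mathcal L(G+\Theta)-\mathcal L(G)\ge-24\tau\Omega\|\Theta\|_F+\frac{\lambda M}8\|\Theta\|_F^2 .$$
The right side is positive on the sphere of radius $200\tau\Omega/(\lambda M)$. If this radius is at most $12\tau$, convexity places every minimizer inside the sphere.

Finally, we have
$$\lambda^{-1}\lesssim d^2p\Lambda^2\kappa^2,\qquad M\gtrsim T/(s+L),\qquad p^2(s+L)\le d^2.$$
The condition on $T$ thus ensures both that $p^2Le^{-\lambda J/16}\le\delta/4$ and that the radius is at most $12\tau$. Substituting $\tau^2=400D\Lambda\sigma^2$ into the radius gives the stated bound. ∎

## 6 Conclusion and Discussion

With linear observations, a large predictable disturbance can be removed after the data are collected. With bilinear observations, it may have to be removed while they are collected. On the class $\mathcal C_n$, this makes the difference between exponential and polynomial sample complexity.

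Two quantitative questions remain. First, we have not determined the optimal polynomial under feedback. Second, we have no upper bound matching the exponent $n/r^3$ in Theorem 3.2. For $r\ge2$ that theorem also uses a stationary start, because from rest the earliest outputs are not yet masked.

## A Proofs of Supporting Results

### A.1 Proof of Lemma 5.1

Let $H(\alpha)$ be the block lower-triangular Toeplitz matrix with $\ell$ rows and $\ell$ block columns whose row $i$ is
$$(\alpha_iv_i^\top,\ \alpha_{i-1}v_{i-1}^\top,\ \dots,\ \alpha_1v_1^\top,\ 0,\dots,0).$$
Put $F(\alpha)=\det(I+HH^\top)$. We first show that, for $\mu>1$,
$$\int_{\mathbb R^\ell}F(\alpha)^{-\mu}\,d\alpha\le\frac1{\sqrt{\ell!}}\Big(\frac\pi{\mu-1}\Big)^{\ell/2}. \tag{A.1}$$

**Step 1) A recursion for the pivots.** We use the shift structure familiar from the Schur algorithm [17]. Let $H_i$ consist of the first $i$ rows and $i$ block columns of $H$. Put $F_i=\det(I+H_iH_i^\top)$ and $\nu_i=F_i/F_{i-1}$, with $F_0=\nu_0=1$. Then $\nu_i$ depends only on $\alpha_1,\dots,\alpha_i$, and $\nu_1=1+\alpha_1^2$.

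For $i\ge2$, the Schur complement formula gives
$$\nu_i=\min\{\|f\|^2+\|H_i^\top f\|^2:\ f\in\mathbb R^i,\ f_i=1\}.$$
The last $i-1$ blocks of $H_i^\top f$ form $H_{i-1}^\top(f_2,\dots,f_i)^\top$. Hence $\nu_i\ge\nu_{i-1}$ for every value of $\alpha_i$.

Let $h$ be the last row of $H_i$, written as a column, and let $\tilde H=[H_{i-1}\ \ 0]$. The determinant lemma gives $\nu_i=1+h^\top(I+\tilde H^\top\tilde H)^{-1}h$. This is a quadratic in $\alpha_i$ with leading coefficient $v_i^\top Wv_i$, where $W\preceq I$ is the first diagonal block of $(I+\tilde H^\top\tilde H)^{-1}$.

Deleting the first block column of $\tilde H$ leaves $H_{i-2}$ padded with zeros. Jacobi's complementary minor identity therefore gives $\det W=F_{i-2}/F_{i-1}=1/\nu_{i-1}$. Since $W\preceq I$, it follows that $\lambda_{\min}(W)\ge1/\nu_{i-1}$.

We have bounded both the minimum and the leading coefficient of the quadratic. So for all $i\ge1$,
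$$\nu_i\ge\nu_{i-1}+\frac{(\alpha_i-\bar\alpha_i)^2}{\nu_{i-1}},$$
where $\bar\alpha_i$ depends only on $\alpha_1,\dots,\alpha_{i-1}$.

**Step 2) Integration.** For $\gamma>1$,
$$\int_{\mathbb R}(1+x^2)^{-\gamma}dx=\int_{-\pi/2}^{\pi/2}\cos^{2\gamma-2}\theta\,d\theta\le\sqrt{\frac{\pi}{\gamma-1}},$$
since $\cos\theta\le e^{-\theta^2/2}$ on this interval. Consequently
$$\int\nu_i^{-\gamma}\,d\alpha_i\le\sqrt{\frac{\pi}{\gamma-1}}\ \nu_{i-1}^{1-\gamma}.$$
Integrate $F^{-\mu}=\prod_i\nu_i^{-\mu}$ in the order $\alpha_\ell,\dots,\alpha_1$. The $j$th integration has exponent $\gamma=1+j(\mu-1)$. Multiplying the constants proves (A.1).

**Step 3) The smallest singular value.** The vector $S\alpha$ consists of $8k$ independent $N(0,HH^\top)$ vectors. Thus $\mathbb E\,e^{-\|S\alpha\|^2/2}=F(\alpha)^{-4k}$. Also $\|\alpha\|^2\le\operatorname{tr}HH^\top\le F(\alpha)$. By (A.1) with $\mu=3k$,
$$\mathbb E\int\|\alpha\|^{2k}e^{-\|S\alpha\|^2/2}\,d\alpha\le\frac{(\pi/(2k))^{\ell/2}}{\sqrt{\ell!}} .$$
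In particular, $M=S^\top S$ is almost surely invertible. By Jensen's inequality, the inner integral is at least $(2\pi)^{\ell/2}(\det M)^{-1/2}\lambda_{\min}(M)^{-k}$. Therefore
$$\mathbb E\big[(\det M)^{-1/2}\lambda_{\min}(M)^{-k}\big]\le\frac{(4k)^{-\ell/2}}{\sqrt{\ell!}} .$$

Each $M_{ii}$ is chi-squared with at most $8k\ell$ degrees of freedom. It exceeds $16k\ell$ with probability at most $(2/e)^{4k\ell}\le e^{-\ell}$. On the event $\mathcal E$ that none of them does, Hadamard's inequality gives $\det M\le(16k\ell)^\ell\le(16ek)^\ell\ell!$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}\,\lambda_{\min}(M)^{-k}]\le(4e)^{\ell/2}.$$
By Markov's inequality,
$$\mathbb P(\sigma_{\min}(S)<e^{-\ell/k})\le(4e)^{\ell/2}e^{-2\ell}+\ell e^{-\ell}\le2e^{-\ell/2}.\qquad∎$$

### A.2 Proof of Proposition 5.2

Put $v_t=Pu_t/\|Pu_t\|$. If $t<0$ or $Pu_t=0$, let $v_t$ be any fixed unit vector in $\mathcal U$. Apply Lemma 5.1 to the $T$ windows $(v_{t-\ell+1},\dots,v_t)$. Except with probability $2Te^{-\ell/2}$, every window has $\sigma_{\min}(S)\ge e^{-\ell/k}$. Assume this, and assume that $Q$ is tame.

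Given $f$, put $\gamma_t=f_t\|Pu_t\|$, with $\gamma_t=0$ for $t<0$. We may rescale so that $\max_t|\gamma_t|=|\gamma_{t_*}|=1$. Write $\sum_tf_tu_t^\top\tilde x_t=\sum_t\lambda_t^\top w_t$, so that $f^\top\Sigma_Q(u)f=\sum_t\|\lambda_t\|^2$. Since $A_Q^{\ell-m}q_{j,\ell}=2^{\ell-m}q_{j,m}$,
$$\langle\lambda_{t-\ell},q_{j,\ell}\rangle=2^{\ell-1}E_{j,t},\qquad E_{j,t}:=\sum_{m=1}^\ell2^{1-m}\gamma_{t-m+1}\langle v_{t-m+1},q_{j,m}\rangle .$$
We use this for $t=t_0+i$, where $t_0=t_*-\ell$ and $1\le i\le\ell$. The corresponding noises $w_{t-\ell}$ are present in steady state. They are also present from rest, because then $t_*\ge2\ell$. As $\|Q\|^2\le2n$,
$$f^\top\Sigma_Q(u)f\ge\frac{4^{\ell-1}}{2n}\sum_{j,i}E_{j,t_0+i}^2 .$$

Let $S$ be the matrix of the window ending at $t_*$. Put $\alpha_i=2^{i-\ell}\gamma_{t_0+i}$, so that $\|\alpha\|\ge1$. Splitting the sum at $m=i$ gives
$$2^{i-\ell}E_{j,t_0+i}=(S\alpha)_{j,i}+R_{j,i},\qquad|R_{j,i}|\le\sqrt{2n}\sum_{m>i}2^{i-m+1-\ell}\le2^{1-\ell}\sqrt{2n}.$$
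There are at most $n/100$ pairs $(j,i)$. So the vector $R$ has norm at most $n2^{-\ell}/2\le2^{-\ell/2}/2\le e^{-\ell/k}/2$. Since $2^{i-\ell}\le1$, we conclude that $\sum_{j,i}E_{j,t_0+i}^2\ge e^{-2\ell/k}/4$. This proves (5.1). ∎

### A.3 Proof of Lemma 5.3

We may fix the seed and assume $\varepsilon\le1$. Each input is determined by earlier outputs. By induction, the conditional law of $\gamma$ given $y_0,\dots,y_{t-1}$ is the Gaussian law obtained by treating the realized inputs as fixed.

Let $\Sigma=RR^\top$ be the lower-triangular Cholesky factorization. Under $\mathbb P$, the innovations $\iota=R^{-1}(y-\mu)$ are then i.i.d. standard Gaussian. The sequence $m=R^{-1}(\mu'-\mu)$ is predictable, and $\|m\|^2=\mathcal J(u)$. The log-likelihood ratio is $X=\sum_t(m_t\iota_t-m_t^2/2)$.

Define $\tilde X$ by replacing $m_t$ with $m_t\mathbf 1\{\sum_{j\le t}m_j^2\le\varepsilon^2\}$. Then $\mathbb E|\tilde X|\le\varepsilon+\varepsilon^2/2$, and $\tilde X=X$ when $\mathcal J(u)\le\varepsilon^2$. Therefore
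$$\mathrm{TV}=\mathbb E(1-e^X)_+\le\mathbb P(\mathcal J(u)>\varepsilon^2)+2\varepsilon .\qquad∎$$

### A.4 Proof of Proposition 5.4

We use the log-determinant potential of recursive least squares [18]. Put $W=gg^\top-g_0^2I$ and $\epsilon^2=1/(400D\Lambda)$. Dropping the round index, the update reads
$$V^+=V^{1/2}\big(I+\eta\phi(Y)W\big)V^{1/2}+\eta\phi(Y)g_0^2I. \tag{A.2}$$

**Step 1) The mean update has rank one.** Fix $\zeta\in\mathbb R^d$ with $x=\|\zeta\|>0$, and let $g'=g^\top\zeta/x$. By sign changes and permutations of the coordinates orthogonal to $\zeta$,
$$\mathbb E[\phi(g^\top\zeta)W]=\chi(x)\frac{\zeta\zeta^\top}{x^2},\qquad\chi(x)=\mathbb E[\phi(xg')(g'^2-g_0^2)].$$
The expectation is zero when $\zeta=0$.

Write $(g',g_0)=\varrho(\cos\theta,\sin\theta)$. The angle is uniform and independent of $\varrho$, with $\mathbb E\varrho^2=2/D$ and $\mathbb E\varrho^4\le8/D^2$. Put
$$q(t)=\frac{\sqrt{1+t^2}-1}{\sqrt{1+t^2}+1}.$$
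As a function of $\theta$, the quantity $1+t^2\cos^2\theta$ is proportional to $|1+q(t)e^{2\mathrm i\theta}|^2$. Expanding the logarithm gives $\mathbb E[\log(1+t^2\cos^2\theta)\cos2\theta]=q(t)$. Hence
$$\chi(x)=\mathbb E\big[\varrho^2\big(q(\varrho x)-q(e^{-\Lambda/2}\varrho x)\big)\big].$$
The function $q$ is nonnegative and satisfies $1-2/t\le q(t)\le t^2/4$. Using $\mathbb E\varrho\le\sqrt{2/D}$, we obtain
$$\frac{\mathbf 1\{x^2>8D\}}D-\frac{2e^{-\Lambda}x^2}{D^2}\le\chi(x)\le\frac{2x^2}{D^2}. \tag{A.3}$$

**Step 2) The perturbation acts at second order.** Condition on $\mathcal H_i$ and take $\zeta=V^{-1/2}\xi$. The function $\phi$ is even, and $W$ is even in $g$. By the symmetry assumption, we may replace $\phi(Y)$ in $\mathbb E[\phi(Y)W\mid\mathcal H_i]$ by
$$\tfrac12\big[\phi(g^\top\zeta+h)+\phi(g^\top\zeta-h)\big].$$
Since $|\phi''|\le4$, this differs from $\phi(g^\top\zeta)$ by at most $2h^2$. Also $\mathbb E|v^\top Wv|\le2/D$ for unit $v$. Thus
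$$\mathbb E[\phi(Y)W\mid\mathcal H_i]=\chi(\|\zeta\|)\frac{\zeta\zeta^\top}{\|\zeta\|^2}+\Psi,\qquad\|\Psi\|\le4\epsilon^2/D. \tag{A.4}$$

**Step 3) Proof of (a).** Equations (A.2)–(A.4) give
$$\mathbb E[V^+\mid\mathcal H_i]\preceq\Big(1+\frac{4\eta\epsilon^2}D\Big)V+\frac{2\eta}{D^2}\xi\xi^\top+\frac{\eta\Lambda}DI .$$
We have $N\eta=100D^2\Lambda$, so $4N\eta\epsilon^2/D=1$. Iterating, and using $D\ge3$,
$$\mathbb EV_i\preceq e\big[(1+100D\Lambda^2)I+200\Lambda\bar\Sigma\big]\preceq300D\Lambda^2(I+\bar\Sigma).$$

**Step 4) Proof of (b).** For symmetric $X\succeq-I/2$, we have $\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2$. Also $\|W\|\le1$ and $\mathbb E\|W\|_F^2\le1+d\,\mathbb Eg_0^4\le2$. By (A.2) and (A.4),
$$\mathbb E[\log\det V^+-\log\det V\mid\mathcal H_i]\ge\eta\chi(\|\zeta\|)-4\eta\epsilon^2-2\eta^2\Lambda^2 .$$
Part (a) gives $\mathbb EV_{N+1}\preceq N(1+\operatorname{tr}\bar\Sigma)I\preceq e^\Lambda I$. By concavity, $\mathbb E\log\det V_{N+1}\le d\Lambda$.

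Sum over the rounds, using (A.3), $\|\zeta_i\|\le\|\xi_i\|$ and $N\operatorname{tr}\bar\Sigma\le e^\Lambda$. This gives
$$\frac1N\sum_i\mathbb P(\|\zeta_i\|^2>8D)\le\frac{Dd\Lambda}{N\eta}+\frac2{ND}+4D\epsilon^2+2D\eta\Lambda^2 .$$
The four terms are at most $0.01$, $0.01$, $0.01$ and $0.02$, so their sum is at most $1/20$. ∎
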